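\documentclass{article}

\usepackage[margin=1.15in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{tcolorbox}
\usepackage[colorlinks,citecolor=orange,linkcolor=blue,urlcolor=blue]{hyperref}

\newcommand{\mb}[1]{\mathbf{#1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ball}{\mathbb{B}}
\newcommand{\om}{\boldsymbol{\omega}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bXi}{\boldsymbol{\Xi}}
\newcommand{\bpsi}{\boldsymbol{\psi}}
\newcommand{\bgam}{\boldsymbol{\gamma}}
\newcommand{\bbet}{\boldsymbol{\beta}}
\newcommand{\bPi}{\boldsymbol{\Pi}}
\DeclareMathOperator{\LN}{LN}
\DeclareMathOperator{\diag}{diag}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{A Multi-Token Generalisation of the Implicit Dynamics\\ of In-Context Learning, with Near-Optimal Rank}
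\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In-context learning (ICL) changes the predictions of a transformer while its weights stay fixed. It is known that the effect of a context on one token equals that of a rank-one update of the feedforward weights, with a new update for each token \cite{dherin,innocenti,goldwaser}. Here, we determine up to a constant factor how many tokens a \emph{single} update can serve exactly. For Pre-LN transformers with $L\ge3$ blocks, residual width $d$ and plain or gated feedforward layers of width $h>d$, we show under generic conditions that (i) one update of rank $r$ per matrix reproduces the effect of any context on about $Lhr/d$ tokens at once, which covers multi-token generation; (ii) for softmax attention and long contexts this order is optimal, the least total rank for $n$ tokens being asymptotic to $nd/h$ in deep, wide models; and (iii) for sufficiently long contexts and queries, no change to the block parameters can replace the context.
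\end{abstract}

\section{Motivation and main result}
\label{main-result}

A pretrained language model can pick up a task from its prompt \cite{brown}, and a natural question is how far this resembles a change of weights. Dherin et al.~\cite{dherin} gave an exact answer for one token: removing the context can be compensated by a rank-one update of the multi-layer perceptron (MLP) that follows attention. Innocenti and Achour \cite{innocenti} established this for every position and every block of a Pre-LayerNorm (LN) transformer. Goldwaser et al.~\cite{goldwaser} obtained it for deep stacks of gated, bias-free and mixture-of-experts blocks.

In all three works an update serves one token, so the weights have to change at every step of generation. Answers made of several tokens are left as an open direction in \cite{innocenti}, and \cite{dherin} suggest, without a proof, that no fixed update is exact in general. Fixed updates have since been fitted by regression \cite{dherin,mazzawi,woo,derehag}. To be exact on $n$ tokens, such a linear fit uses up to one unit of rank per token, and it fails in general once $n$ exceeds the input dimension of the matrix. The closest exact result that we know of is by Wang et al.~\cite{wang}, who update the MLP of a one-block ReLU transformer to fit as many outputs as it has neurons. We show that one unit of rank can serve \emph{several} tokens, that these gains add up over blocks, and that the resulting rate cannot be improved.

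Our setup is that of \cite{innocenti}, with the gated MLPs of \cite{goldwaser} also allowed. A \textit{contextual layer} $\mb A$ is any continuous, length-preserving map of sequences in $\R^d$. A \textit{contextual block} sends $\mb X=(\mb x_1,\dots,\mb x_n)$ to the sequence with columns
\begin{equation}
\mb p_i+\mb M\big(\LN'(\mb p_i)\big),\qquad\text{where}\quad \mb p_i=\mb x_i+\mb A\big(\LN(\mb X)\big)_{(i)}.
\label{eq:block}
\end{equation}
After absorbing constants into $\bgam$ and $\epsilon>0$, each normalisation has the form
\begin{equation}
\mb p\mapsto\bgam\odot\nu(\mb p)+\bbet,\qquad \nu(\mb p)=\frac{\bPi_H\mb p}{\sqrt{\|\bPi_H\mb p\|^2+\epsilon}},
\end{equation}
where $\bPi_H$ is the orthogonal projection onto $H=\mb 1^\perp$ for LayerNorm, or onto $H=\R^d$ for RMSNorm. The MLP has $h>d$ neurons and is either \textit{plain} or \textit{gated}:
\begin{equation}
\mb M(\mb g)=\mb W'\sigma(\mb W\mb g+\mb b)+\mb b'\qquad\text{or}\qquad \mb M(\mb g)=\mb W'\big(\sigma(\mb G\mb g)\odot\mb W\mb g\big).
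\end{equation}
Here $\sigma$ is GeLU or SiLU, and gated blocks use RMSNorm with $\bbet=\mb 0$. We write $\mb T_\theta$ for a stack of $L$ blocks of the same type with parameters $\theta$. For a context $\mb C\in\R^{d\times N}$, we write $\mb T_\theta(\mb X\mid\mb C)$ for the last $n$ columns of $\mb T_\theta(\mb C,\mb X)$.

In this notation, Theorem 1 of \cite{innocenti} concerns one plain block and one query $\mb x$. At the query position it reads
\begin{equation}
\mb T_\theta(\mb x\mid\mb C)=\mb T_{\theta+\Delta}(\mb x),\qquad
\Delta\mb W=\frac{\mb W(\mb g_{\mb C}-\mb g)\mb g^T}{\|\mb g\|^2},\qquad\Delta\mb b'=\mb p_{\mb C}-\mb p,
\label{eq:previous}
\end{equation}
where $\mb g=\LN'(\mb p)$ and the subscript $\mb C$ marks quantities computed with the context. Every other position has an update of its own.

We look for one $\Delta$ that works at all positions. A \textit{rank-$r$ update} changes only MLP parameters, and it changes each weight matrix by a matrix of rank at most $r$. Its \textit{total rank} is the sum of these ranks over all matrices and blocks. We need one condition on the weights and one on the queries.
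\begin{itemize}
\item A block is \textit{$K$-regular} if the gain of $\LN'$ has no zero entry and $\mb W'$ has $K\ge1$ disjoint groups of columns as follows. In the plain case, each group has $d+1$ columns and the $K$ convex hulls share an interior point. In the gated case, each group is a basis of $\R^d$. Almost every block is $K$-regular with $K=\lfloor h/(d+1)\rfloor$ or $K=\lfloor h/d\rfloor$, respectively (Lemma \ref{lem:regular}).
\item Vectors $\mb f_1,\dots,\mb f_n$ are \textit{separated} if $\mb f_i\neq\mb 0$ and $\mb f_i\ne\pm\mb f_j$ for $i\neq j$. They are \textit{$r$-spread} if some linear functional is positive on all of them and any $r+1$ or fewer of them are linearly independent.
\end{itemize}

\begin{tcolorbox}[width=\linewidth, sharp corners=all, colback=white!95!black, colframe=white!95!black]
\begin{theorem}\label{thm1}
Consider a stack of $L$ blocks that are $K$-regular, and let $1\le r\le d-2$. Put $s=r+1$ for plain MLPs and $s=r$ for gated MLPs. Given $\mb X\in\R^{d\times n}$, let $\mb f_i=\nu(\mb p_i)$ be computed in the first block without context. Suppose that either
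\begin{enumerate}
\item[(a)] $L=1$, the $\mb f_i$ are $r$-spread, and $n\le Ks$; or
\item[(b)] $L\ge3$, the $\mb f_i$ are separated, and $n\le(L-2)Ks$.
\end{enumerate}
Then for every context $\mb C$ there is a single rank-$r$ update $\Delta$ such that
\begin{equation}
\mb T_\theta(\mb X\mid\mb C)_{(i)}=\mb T_{\theta+\Delta}(\mb X)_{(i)}\qquad\text{for all } i=1,\dots,n.
\label{eq:main}
\end{equation}
Its total rank is at most $r+1$ in (a) and $(L-1)(r+1)+3$ in (b). The same holds with any $\mb Y\in\R^{d\times n}$ in place of $\mb T_\theta(\mb X\mid\mb C)$ (see \S\ref{one-block}--\ref{stack} for proof).
\end{theorem}
\end{tcolorbox}

For a causal model, take $\mb X$ to be a query followed by the answer generated in context. By Eq.~\ref{eq:main}, the updated model gives the same next-token distribution at every step of that answer, with no context and no further change of weights. The proof treats each contextual layer only as a continuous map of $\R^{d\times n}$, so $\mb X$ may also be a batch of queries or a tree of continuations with $n$ nodes.

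Part (a) can be applied to each block that meets its hypothesis, in order to match hidden states as well. Part (b) matches the final output and gains a factor $L-2$. For a plain model with $L=96$, $d=12288$ and $h=4d$, rank one serves $564$ tokens, where Eq.~\ref{eq:previous} serves one. For a gated model with $L=32$, $d=4096$ and $h=14336$, rank $r$ serves $90r$ tokens, up to $368{,}460$, which is over $25$ times the number of neurons in a block. The theorem also extends to the post-normalised blocks of \cite{goldwaser} (\S\ref{post-norm}).

Our second result is a converse. It concerns the outputs that contexts actually produce, and not only arbitrary targets $\mb Y$.

\begin{tcolorbox}[width=\linewidth, sharp corners=all, colback=white!95!black, colframe=white!95!black]
\begin{theorem}\label{thm2}
Let $d\ge3$ and $N\ge n$. Let the contextual layers be causal multi-head softmax attention, with or without rotary embeddings, whose head sizes are at least $2$ and sum to $d$. Then, for Lebesgue-almost every $(\theta,\mb C,\mb X)$,
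\begin{equation}
\inf_{\Delta}\big\|\mb T_\theta(\mb X\mid\mb C)-\mb T_{\theta+\Delta}(\mb X)\big\|>0
\label{eq:floor}
\end{equation}
in each of the following cases (see \S\ref{lower} for proof):
\begin{enumerate}
\item[(a)] $\Delta$ ranges over MLP updates of total rank at most $\rho$, and $(\rho+L)(h+d)<n(d-1)$;
\item[(b)] $\Delta$ ranges over all changes of all block parameters, and $\dim\theta<n(d-1)$.
\end{enumerate}
\end{theorem}
\end{tcolorbox}

Part (b) confirms the suggestion of \cite{dherin} for long contexts. A rank-$r$ update has total rank at most $3Lr$, so by part (a) it serves at most $4Lr(h+d)/(d-1)$ tokens. The capacity of a rank-$r$ update is therefore $\Theta(Lhr/d)$.

The leading constants also agree. Take the generic value of $K$, $L\ge3$ and $n\le\min\{N,(L-2)K(d-2)\}$, and use $r=\lceil n/((L-2)K)\rceil$ in Theorem \ref{thm1}. Almost everywhere, the least total rank $\rho^*$ that achieves Eq.~\ref{eq:main} satisfies
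\begin{equation}
\frac{n(d-1)}{h+d}-L\;\le\;\rho^*\;\le\;\frac{L-1}{L-2}\cdot\frac nK+2L+1.
\label{eq:sandwich}
\end{equation}
Hence $\rho^*=(1+o(1))\,nd/h$ as $d$, $L$, $h/d$ and $nd/(hL)$ tend to infinity. With learned absolute positions, almost every model satisfies Eq.~\ref{eq:sandwich} for \emph{every} pair of token strings of these lengths (\S\ref{lower}).

To prove Theorem \ref{thm1}b, we let the first block give each token a large ``address'' that attention is too weak to disturb. Each middle block picks out $Ks$ tokens by their addresses and moves them near one common distant point, at offsets that encode their outputs. The last block subtracts that point, and a fixed-point argument removes the remaining error.

Several ingredients come from earlier work. Fitting data slab by slab goes back to Baum \cite{baum}, and cancelling ReLUs are used for this purpose in \cite{bubeck}. Data are shared among layers in \cite{yun}, and rank is shared among layers in \cite{zeng}. Brouwer's theorem is applied to the inputs of Pre-LN blocks in \cite{jiang}. Analyticity and dimension counts appear in related settings in \cite{madden,nikolaou,steele}. The additional difficulty here is that the given weights can be changed only in low rank, while frozen attention layers keep mixing the tokens.

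In summary, a context acts as one fixed low-rank update over a number of tokens that is linear in depth, rank and MLP expansion ratio, and generically over no more. As in Eq.~\ref{eq:previous}, the update depends on the tokens it serves, and we claim nothing about other inputs. Unlike Eq.~\ref{eq:previous}, our result needs a specific activation and a regular $\mb W'$. It is an existence statement in exact arithmetic, which we have not tested numerically, and the constructed updates can be very large. When the context has a small effect, a proportionally small update of $(\mb W,\mb b)$ alone generically has the same capacity (\S\ref{small}). Norm bounds for strong contexts, and the optimal rank for contexts much shorter than $n$, remain open.

\newpage
\appendix

\section{Appendix}

\subsection{Proofs and derivations}

\subsubsection{Preliminaries}
\label{prelim}

We first remove the gain and shift of $\LN'$. Replacing $\mb W$ by $\mb W\diag(\bgam)$, $\mb G$ by $\mb G\diag(\bgam)$ and $\mb b$ by $\mb b+\mb W\bbet$ is a linear change of MLP parameters. In a regular block it is invertible and preserves the ranks of updates. We may therefore take $\LN'=\nu$ when proving Theorem \ref{thm1}. Every MLP input then lies in the closed unit ball $\ball$ of $H$. We write $\mb M_\Delta$ for an updated MLP.

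Both activations have the form $\sigma(x)=x\Phi(x)$, where $\Phi$ is the Gaussian or logistic distribution function. They are real analytic, $\sigma(x)$ has the sign of $x$, and
\begin{equation}
\sigma(x)=\max(x,0)+\sigma(-|x|),\qquad \log|\sigma(-x)|=-(1+o(1))\frac{x^p}{p}\quad(x\to+\infty),
\label{eq:tail}
\end{equation}
with $p=2$ for GeLU and $p=1$ for SiLU. We repeatedly use that a real analytic function on a Euclidean space is either identically zero or nonzero almost everywhere.

The plain case of the next lemma is a generic form of Reay's theorem \cite{reay}. We include a short proof.

\begin{lemma}\label{lem:regular}
Almost every plain block is $\lfloor h/(d+1)\rfloor$-regular, and almost every gated block is $\lfloor h/d\rfloor$-regular.
\end{lemma}

\begin{proof}
The entries of the gain and the $d\times d$ minors of $\mb W'$ are nonzero almost everywhere. This settles the gated case.

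For the plain case, let $K(d+1)\le h$. Tverberg's theorem \cite{tverberg} states that any $(K-1)(d+1)+1$ points of $\R^d$ can be split into $K$ parts whose convex hulls meet. By Carath\'eodory's theorem, each part can be reduced to at most $d+1$ points without losing the common point. Padding with unused columns gives $K$ disjoint groups of exactly $d+1$ columns whose hulls meet.

There are finitely many ways to choose the groups. It thus suffices to show, for a fixed choice, that hulls which meet without sharing an interior point occur only on a null set. Write the $k$th hull as $\mb t_k+\Sigma_k$, where $\mb t_k$ is its first vertex and $\Sigma_k$ depends only on the edge vectors from that vertex. For almost all edge vectors, every $\Sigma_k$ has nonempty interior; fix such edge vectors. The hulls meet exactly when $(\mb t_1,\dots,\mb t_K)$ lies in the image $\mathcal C$ of $\R^d\times\Sigma_1\times\dots\times\Sigma_K$ under the surjective linear map
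\[
(\mb u,\mb z_1,\dots,\mb z_K)\mapsto(\mb u-\mb z_1,\dots,\mb u-\mb z_K).
\]
Linear maps commute with taking relative interiors of convex sets \cite[Theorem 6.6]{rockafellar}. So if $(\mb t_k)$ is interior to $\mathcal C$, the hulls share an interior point. The boundary of the convex set $\mathcal C$ is null, and Fubini's theorem completes the proof.
\end{proof}

\subsubsection{Extension to many tokens in one block (Theorem \ref{thm1}a)}
\label{one-block}

Our updates of $\mb W$ have the form $\mb U\mb V^T$ with a fixed $\mb V\in\R^{d\times r}$. They see the MLP input only through the feature
\[
\bpsi(\mb f)=(1,\mb V^T\mb f)\quad\text{(plain)},\qquad \bpsi(\mb f)=\mb V^T\mb f\quad\text{(gated)},
\]
where the constant coordinate accounts for $\Delta\mb b$. In both cases $\bpsi(\mb f)\in\R^s$.

\begin{lemma}\label{lem:features}
Let $\mb a_1,\dots,\mb a_n\in\ball$ be $r$-spread. There is $\mb V\in\R^{d\times r}$, whose first column $\om$ is a unit vector of $H$, such that the numbers $\om^T\mb a_i$ are distinct and lie in $(0,1)$, and any $s$ or fewer of the $\bpsi(\mb a_i)$ are linearly independent.
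\end{lemma}

\begin{proof}
We choose $\mb V$ in $H^r$, noting that $\dim H\ge r+1\ge2$. The $\mb a_i$ are distinct, so for almost every $\mb V$ the numbers $\om^T\mb a_i$ are distinct and $\om$ is parallel to no $\mb a_i$.

For almost every $\mb V$, the map $\mb V^T$ preserves the independence of a given family of at most $r$ vectors of $H$. In the gated case, apply this to each set of at most $r$ of the $\mb a_i$. In the plain case, apply it to the differences from one member in each set of at most $r+1$ of the $\mb a_i$. This gives the independence of the features.

Finally, $\om^T\mb a_i>0$ holds for all $i$ on a nonempty open set of $\mb V$. Choose $\mb V$ with all these properties and normalise its first column. Then $\om^T\mb a_i<1$ by the strict Cauchy--Schwarz inequality.
\end{proof}

The next lemma is the main step. It lets a block write prescribed vectors on $Ks$ tokens while staying almost silent on a whole cap of other inputs.

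\begin{lemma}\label{lem:write}
Consider a $K$-regular block. Let $\mb a_1,\dots,\mb a_m\in\ball$ and $\mb V$ satisfy the conclusion of Lemma \ref{lem:features}, where $0\le m\le Ks$, and let $\tau>0$ exceed every $\om^T\mb a_i$. There is $\delta>0$ with the following property. For all $B,\eta>0$, there is a continuous map from
\[
\mathcal D=\big\{(\mb f_i,\mb e_i)_{i\le m}:\ \mb f_i\in\ball,\ \|\mb f_i-\mb a_i\|\le\delta,\ \mb e_i\in\R^d,\ \|\mb e_i\|\le B\big\}
\]
to rank-$r$ updates $\Delta$ of total rank at most $r+1$, such that
\begin{align}
\|\mb M_\Delta(\mb f_i)-\mb e_i\|&\le\eta&&\text{for } i=1,\dots,m,\label{eq:write}\\
\|\mb M_\Delta(\mb f)\|&\le\eta&&\text{for all }\mb f\in\ball\text{ with }\om^T\mb f\ge\tau.\label{eq:silent}
\end{align}
Moreover $\Delta\mb W=\mb U\mb V^T$, and only $\mb U$ and (in the plain case) $\Delta\mb b$ vary over $\mathcal D$.
\end{lemma}

\begin{proof}
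Order the indices by $\om^T\mb a_i$ and cut them into consecutive batches $S_1,\dots,S_K$ of size at most $s$, some possibly empty. Choose $0<\tau_0<\dots<\tau_K<\tau$ with $\tau_{k-1}<\om^T\mb a_i<\tau_k$ for $i\in S_k$. Take $0<\delta<\tau-\tau_K$ so small that, whenever $\|\mb f_i-\mb a_i\|\le\delta$ for all $i$,
\begin{equation}
\tau_{k-1}+\delta\le\om^T\mb f_i\le\tau_k-\delta\qquad(i\in S_k)
\label{eq:slab}
\end{equation}
and the features $\bpsi(\mb f_i)$ within each batch are independent.

For $i\in S_k$, let $\bpsi_i^{*T}$ be the corresponding row of the pseudoinverse of the matrix with columns $\bpsi(\mb f_j)$, $j\in S_k$. For $i,j$ in the same batch, $\bpsi_i^{*T}\bpsi(\mb f_j)$ is $1$ if $i=j$ and $0$ otherwise. The $\bpsi_i^*$ are continuous, hence bounded, on the compact set $\mathcal D$. Below, a subscript $k$ on a weight matrix or bias selects the neurons of the $k$th group, and $\lambda$ is a large parameter.

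\medskip\noindent\textit{Plain case.}
Let $\mb u$ be interior to all $K$ hulls, and set
\[
\Delta\mb W'=-\mb u\mb 1^T,\qquad\Delta\mb b'=-\mb b'.
\]
The new output matrix of group $k$ is $\mb O_k=\mb W_k'-\mb u\mb 1^T\in\R^{d\times(d+1)}$. It has rank $d$, so its pseudoinverse $\mb O_k^+$ is a right inverse. The vector $\mb c_k$ of barycentric coordinates of $\mb u$ has positive entries and satisfies $\mb O_k\mb c_k=\mb 0$.

Subtract $\lambda$ from the bias of every neuron outside the groups. Change the pre-activations of group $k$ to
\begin{equation}
\mb W_k\mb f+\mb b_k+\mb U_k\bpsi(\mb f)+\lambda(\tau_k-\om^T\mb f)\,\mb c_k,\qquad \mb U_k\in\R^{(d+1)\times s}.
\label{eq:preact}
\end{equation}
Since $\om$ is a column of $\mb V$, this amounts to a bias update and an update $\Delta\mb W=\mb U\mb V^T$.

Put $\mb F_k(\mb f)=\mb O_k\big(\mb W_k\mb f+\mb b_k+\mb U_k\bpsi(\mb f)\big)$. For $k=K,\dots,1$ in turn, define
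\[
\mb U_k=\sum_{i\in S_k}\Big[\mb O_k^+\Big(\mb e_i-\sum_{k'>k}\mb F_{k'}(\mb f_i)\Big)-\mb W_k\mb f_i-\mb b_k\Big]\bpsi_i^{*T}.
\]
Then $\sum_{k'\ge k}\mb F_{k'}(\mb f_i)=\mb e_i$ for $i\in S_k$. The $\mb U_k$ do not depend on $\lambda$, and they are continuous and bounded on $\mathcal D$.

Let $\mb f\in\ball$ satisfy $|\om^T\mb f-\tau_k|\ge\delta$ for every $k$, and let $\lambda\to\infty$. If $\om^T\mb f>\tau_k$, all entries of Eq.~\ref{eq:preact} tend to $-\infty$, so the output of group $k$ tends to zero. If $\om^T\mb f<\tau_k$, they all tend to $+\infty$. There $\sigma(x)-x\to0$ by Eq.~\ref{eq:tail}, and $\mb O_k$ annihilates the term in $\lambda$, so the output tends to $\mb F_k(\mb f)$. The neurons outside the groups contribute $o(1)$. Hence
\[
\mb M_\Delta(\mb f)\longrightarrow\sum_{k\ge1:\ \om^T\mb f<\tau_k}\mb F_k(\mb f),
\]
uniformly over such $\mb f$ and over $\mathcal D$. The limit is $\mb e_i$ at $\mb f=\mb f_i$, and it is zero when $\om^T\mb f\ge\tau$. One sufficiently large $\lambda$ therefore gives Eqs.~\ref{eq:write}--\ref{eq:silent} on all of $\mathcal D$.

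\medskip\noindent\textit{Gated case.}
Without biases, a rank-one update of the gate supplies only one threshold. We tell the groups apart by their rates of decay. Let $\kappa_k=K+1-k$ and set
\[
\Delta\mb G=-\lambda\,\mb c\,\om^T,
\]
where $c_j=\kappa_k^{1/p}$ for neurons in group $k$ and $c_j=1$ for all other neurons. Put $\mu=\lambda^p/p$ and $y(\mb f)=(\om^T\mb f)^p$. Let $\mb D_k(\mb f)$ be the $d\times d$ diagonal matrix of updated gate values in group $k$. By Eq.~\ref{eq:tail}, each of its diagonal entries has modulus
\begin{equation}
\exp\big(-\mu\kappa_k\,y(\mb f)+o(\mu)\big).
\label{eq:gate}
\end{equation}
Here and below, $o(\mu)$ is uniform over $\mathcal D$ and over $\mb f\in\ball$ with $\om^T\mb f\ge\tau_0$.

Define lines $\Lambda_k(y)=\alpha_k-\kappa_ky$ by $\alpha_1=0$ and $\alpha_{k+1}=\alpha_k-\tau_k^p$, so that
\[
\Lambda_{k+1}(y)-\Lambda_k(y)=y-\tau_k^p.
\]
Their upper envelope $\Lambda=\max_k\Lambda_k$ is strictly decreasing. By Eq.~\ref{eq:slab}, there is $g>0$ such that, throughout $\mathcal D$,
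\begin{equation}
\Lambda(y(\mb f_j))=\Lambda_k(y(\mb f_j))\ge\Lambda_{k'}(y(\mb f_j))+g\qquad(j\in S_k,\ k'\ne k).
\label{eq:gap}
\end{equation}

For unknowns $\mb z_1,\dots,\mb z_m\in\R^d$, set
\[
\Delta\mb W_k=e^{\mu\alpha_k}\sum_{i\in S_k}\mb z_i\bpsi_i^{*T}\mb V^T,
\]
and leave $\mb W'$ and the other rows of $\mb W$ unchanged. Then $\mb M_\Delta=\mb M_0+\mb F$, where
\[
\mb M_0(\mb f)=\mb W'\big(\sigma((\mb G+\Delta\mb G)\mb f)\odot\mb W\mb f\big),\qquad
\mb F(\mb f)=\sum_{k}\sum_{i\in S_k}\big(\bpsi_i^{*T}\bpsi(\mb f)\big)\,e^{\mu\alpha_k}\mb W_k'\mb D_k(\mb f)\,\mb z_i .
\]
The term $\mb M_0(\mb f)$ tends to zero uniformly on $\{\mb f\in\ball:\om^T\mb f\ge\tau_0\}$. By Eq.~\ref{eq:gate}, for $i\in S_k$ the coefficient of $\mb z_i$ in $\mb F(\mb f)$ has norm at most $\exp(\mu\Lambda_k(y(\mb f))+o(\mu))$.

Consider the square linear system $\mb F(\mb f_j)=\mb e_j$, $j\le m$, with its $j$th equation multiplied by $e^{-\mu\Lambda(y(\mb f_j))}$. For $j\in S_k$, the coefficients of that equation are as follows.
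\begin{itemize}
\item The coefficient of $\mb z_j$ is $e^{\mu\kappa_ky(\mb f_j)}\mb W_k'\mb D_k(\mb f_j)$. By regularity and Eq.~\ref{eq:gate}, it is invertible and its inverse has norm at most $e^{o(\mu)}$.
\item The coefficient of any other $\mb z_i$ with $i\in S_k$ is zero.
\item The coefficient of $\mb z_i$ with $i\notin S_k$ has norm at most $e^{-\mu g+o(\mu)}$, by Eq.~\ref{eq:gap}.
\end{itemize}
For large $\lambda$, a Neumann series shows that the scaled system is invertible on all of $\mathcal D$, with inverse of norm at most $e^{o(\mu)}$. Its solution is continuous on $\mathcal D$. Since $\Lambda(y(\mb f_j))\ge\Lambda(\tau_K^p)$, the solution satisfies $\|\mb z_i\|\le\exp(-\mu\Lambda(\tau_K^p)+o(\mu))$. For $\om^T\mb f\ge\tau$, it follows that
\[
\|\mb F(\mb f)\|\le\exp\big(\mu[\Lambda(\tau^p)-\Lambda(\tau_K^p)]+o(\mu)\big)\longrightarrow0 .
\]
Again one sufficiently large $\lambda$ gives Eqs.~\ref{eq:write}--\ref{eq:silent} on all of $\mathcal D$.
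\end{proof}

\begin{proof}[Proof of Theorem \ref{thm1}a]
Let $\mb y_1,\dots,\mb y_n$ be the target columns. Apply Lemmas \ref{lem:features} and \ref{lem:write} with $\mb a_i=\mb f_i$, $\tau=\eta=1$ and $B=1+\max_i\|\mb y_i-\mb p_i\|$. Keep the $\mb f_i$ fixed and write $\Delta(\mb e)$ for the resulting update. By Eq.~\ref{eq:write}, the continuous map
\[
(\mb e_i)_i\mapsto\big(\mb y_i-\mb p_i+\mb e_i-\mb M_{\Delta(\mb e)}(\mb f_i)\big)_i
\]
sends the product of closed balls of radius $B$ into itself. It has a fixed point by Brouwer's theorem. At that point, $\mb p_i+\mb M_{\Delta(\mb e)}(\mb f_i)=\mb y_i$ for all $i$.
\end{proof}

\subsubsection{Generalisation to many tokens in a stack of blocks (Theorem \ref{thm1}b)}
\label{stack}

We need two further lemmas, for the first and last blocks. The first turns separated inputs into large, $r$-spread addresses.

\begin{lemma}\label{lem:address}
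Consider a regular block and separated $\mb f_1,\dots,\mb f_n\in\ball$. There are $r$-spread vectors $\mb a_1,\dots,\mb a_n\in H$ and a constant $B_1$ such that, for every $R>0$, some rank-$r$ update of total rank at most $r+1$ satisfies $\|\mb M_\Delta(\mb f_i)-R\mb a_i\|\le B_1$ for all $i$.
\end{lemma}

\begin{proof}
By separation, we can choose $\mb v$ so that the numbers $\zeta_i=\mb v^T\mb f_i$ are nonzero and have distinct absolute values. We claim that, for any offsets $o_i$, the $n$ functions $c\mapsto\sigma(o_i+c\zeta_i)$ are linearly independent.

Suppose that a combination with coefficients $t_i$ vanishes. By Eq.~\ref{eq:tail}, for large $c$ it equals an affine function of $c$ plus $\sum_it_i\sigma(-|o_i+c\zeta_i|)$. The sum tends to zero, so the affine function is zero, and then so is the sum. If some $t_i$ were nonzero, the one among them with the smallest $|\zeta_i|$ would dominate the sum by Eq.~\ref{eq:tail}. This is a contradiction, which proves the claim.

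We now define numbers $\phi_j(i)$ and independent vectors $\mb q_j\in H$ for $0\le j\le r$. They involve a vector $\mb c\in\R^h$, which is zero outside the selected neurons.
\begin{itemize}
\item \textit{Plain case.} Select neurons $1,\dots,r$ and any independent $\mb q_0,\dots,\mb q_r\in H$. Set $\Delta\mb W=\mb c\mb v^T$ and $\Delta\mb b'=R\mb q_0$, and add $R\mb q_j$ to column $j$ of $\mb W'$ for $1\le j\le r$. Put $\phi_0(i)=1$ and $\phi_j(i)=\sigma\big((\mb W\mb f_i+\mb b)_j+c_j\zeta_i\big)$ for $j\ge1$.
\item \textit{Gated case.} Select $r+1$ neurons of one group, label them $0,\dots,r$, and let $\mb q_j$ be their columns in $\mb W'$. Set $\Delta\mb G=\mb c\mb v^T$, and add $R\mb v^T$ to their rows in $\mb W$. Put $\phi_j(i)=\zeta_i\,\sigma\big((\mb G\mb f_i)_j+c_j\zeta_i\big)$. Fix $c_0$ so large that $\phi_0(i)>0$ for all $i$.
\end{itemize}
The ranks are $1$ and $r$ in the plain case, and $1$ and $1$ in the gated case. Put $\mb a_i=\sum_{j=0}^r\phi_j(i)\mb q_j$. In both cases $\mb M_\Delta(\mb f_i)-R\mb a_i$ does not depend on $R$. The linear functional that reads the $\mb q_0$-coordinate is positive on every $\mb a_i$.

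Let $I$ be a set of $k\le r+1$ indices. The determinant of $(\phi_j(i))_{i\in I,\,0\le j<k}$ is analytic in $(c_1,\dots,c_r)$. Its column $j=0$ is nonzero. By the claim, the values taken by any other column span $\R^I$ as its own $c_j$ varies. Choosing these columns one at a time shows that the determinant is not identically zero. For almost every $(c_1,\dots,c_r)$, all of these finitely many determinants are nonzero, and then the $\mb a_i$ are $r$-spread.
\end{proof}

\begin{lemma}\label{lem:release}
Consider any block and a unit vector $\om\in H$. There are a constant $B_L$ and, for each $R>0$, a rank-one update of total rank at most $3$, with the following property. For every $B$ and all sufficiently large $R$,
\[
\big\|\mb M_\Delta\big(\nu(R\om+\mb z)\big)+R\om\big\|\le B_L\qquad\text{whenever }\|\mb z\|\le B.
\]
The constant $B_L$ depends on neither $B$ nor $R$.
\end{lemma}

\begin{proof}
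In the plain case, take $\Delta\mb b'=-R\om$ and $B_L=\max_{\ball}\|\mb M\|$.

In the gated case, replace the first rows of $\mb G$ and $\mb W$ by $\om^T$, and the first column of $\mb W'$ by $-R\om/\sigma(1)$. At input $\mb f$, the first neuron then outputs $-R\om\,t\sigma(t)/\sigma(1)$, where $t=\om^T\mb f$. Write $\mb z=z_0\om+\mb z_\perp$ with $\mb z_\perp\perp\om$. For $\mb f=\nu(R\om+\mb z)$,
\[
t=\frac{R+z_0}{\sqrt{(R+z_0)^2+\|\mb z_\perp\|^2+\epsilon}}=1-O(R^{-2}),
\]
uniformly for $\|\mb z\|\le B$. The first neuron therefore outputs $-R\om+O(R^{-1})$. The other neurons are unchanged, and we take $B_L$ to be one plus the largest norm of their total output on $\ball$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm1}b]
Fix $B_Y>0$. We treat at once all targets $\mb Y$ whose columns have norm at most $B_Y$. Let $\mb x_i^\ell$ be the output of block $\ell$ at token $i$ in the updated stack. Since $\LN$ has bounded range and the contextual layers are continuous, there is a constant $B_A$ that bounds the norm of every column of $\mb A^\ell(\LN(\mb Z))$, for all $\ell$ and all $\mb Z\in\R^{d\times n}$.

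\medskip\noindent\textit{Step 1: addresses.}
Update block $1$ by Lemma \ref{lem:address}, with $R$ to be chosen. After enlarging $B_1$ to account for the skip connection, we have $\|\mb x_i^1-R\mb a_i\|\le B_1$ for every $R$. The unit vectors $\hat{\mb a}_i=\mb a_i/\|\mb a_i\|$ are $r$-spread, so Lemma \ref{lem:features} provides $\mb V$ and $\om$ for them.

Order the tokens by increasing $\om^T\hat{\mb a}_i$, and cut them into consecutive sets $I_2,\dots,I_{L-1}$ of size at most $Ks$, some possibly empty. Choose $\tau^{(\ell)}\in(0,1)$ strictly above $\om^T\hat{\mb a}_i$ for $i\in I_2\cup\dots\cup I_\ell$, and strictly below it for all other $i$.

\medskip\noindent\textit{Step 2: constants.}
Choose $\delta>0$ so that the following hold for each $2\le\ell\le L-1$. First, Lemma \ref{lem:write} applies to block $\ell$ with the points $(\hat{\mb a}_i)_{i\in I_\ell}$, the threshold $\tau^{(\ell)}$ and this $\delta$. Second, $\om^T\mb f\ge\tau^{(\ell)}$ whenever $\mb f$ is within $\delta$ of $\om$, or within $\delta$ of some $\hat{\mb a}_i$ with $i\in I_{\ell'}$ and $\ell'>\ell$.

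Let $B_L$ be the constant of Lemma \ref{lem:release} for block $L$, and put
\[
D=L(B_A+1)+B_L,\qquad B_*=B_1+B_Y+2D.
\]
None of these choices depends on $R$. Now fix $R$ so large that Lemma \ref{lem:release} holds with $B=B_*$ and
\begin{equation}
\|\nu(R\mb a_i+\mb z)-\hat{\mb a}_i\|\le\delta,\qquad\|\nu(R\om+\mb z)-\om\|\le\delta\qquad(i\le n,\ \|\mb z\|\le B_*).
\label{eq:stable}
\end{equation}
This is possible because $\mb a_i$ and $\om$ are nonzero vectors of $H$. Finally, in each middle block, fix the map of Lemma \ref{lem:write} with $\eta=1$ and $B=R(1+\max_i\|\mb a_i\|)+2B_*$.

\medskip\noindent\textit{Step 3: a continuous family of updates.}
Let $\mathcal K$ be the set of $\bXi=(\bxi_1,\dots,\bxi_n)\in\R^{d\times n}$ with $\|\bxi_i\|\le B_Y+D$ for all $i$. Given $\bXi\in\mathcal K$, we define the updates of blocks $2,\dots,L-1$ in order, so that after block $\ell$
\begin{equation}
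\begin{aligned}
\|\mb x_i^\ell-R\om-\bxi_i\|&\le\ell(B_A+1)&&\text{for } i\in I_2\cup\dots\cup I_\ell,\\
\|\mb x_i^\ell-R\mb a_i\|&\le B_1+\ell(B_A+1)&&\text{for all other } i.
\end{aligned}
\label{eq:invariant}
\end{equation}
This holds for $\ell=1$. Suppose that it holds for $\ell-1$, and let $\mb p_i$ be the residual vectors of Eq.~\ref{eq:block} in block $\ell$. Then $\|\mb p_i-\mb x_i^{\ell-1}\|\le B_A$. So $\mb p_i$ is within $B_*$ of $R\om$ if $i\in I_2\cup\dots\cup I_{\ell-1}$, and within $B_*$ of $R\mb a_i$ otherwise.

By Eq.~\ref{eq:stable} and the choice of $B$, the pairs
\[
\big(\nu(\mb p_i),\ R\om+\bxi_i-\mb p_i\big),\qquad i\in I_\ell,
\]
lie in the domain of the map of Lemma \ref{lem:write}. We give block $\ell$ the corresponding update. For $i\in I_\ell$, Eq.~\ref{eq:write} gives $\|\mb x_i^\ell-R\om-\bxi_i\|\le1$. For $i\notin I_\ell$, we have $\om^T\nu(\mb p_i)\ge\tau^{(\ell)}$ by Eq.~\ref{eq:stable} and the choice of $\delta$. Then Eq.~\ref{eq:silent} gives $\|\mb x_i^\ell-\mb x_i^{\ell-1}\|\le B_A+1$. This proves Eq.~\ref{eq:invariant} for $\ell$. The same induction shows that all updates and activations depend continuously on $\bXi$.

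\medskip\noindent\textit{Step 4: exactness.}
In block $L$, every residual vector is within $L(B_A+1)$ of $R\om+\bxi_i$, and hence within $B_*$ of $R\om$. Update this block by Lemma \ref{lem:release}, and write $\Delta(\bXi)$ for the update of the whole stack. Then
\[
\big\|\mb T_{\theta+\Delta(\bXi)}(\mb X)_{(i)}-\bxi_i\big\|\le L(B_A+1)+B_L=D\qquad(i\le n,\ \bXi\in\mathcal K).
\]
Consequently the continuous map
\[
\bXi\mapsto\mb Y+\bXi-\mb T_{\theta+\Delta(\bXi)}(\mb X)
\]
sends the compact convex set $\mathcal K$ into itself. By Brouwer's theorem it has a fixed point, and there $\mb T_{\theta+\Delta(\bXi)}(\mb X)=\mb Y$.

Each of the first $L-1$ blocks contributes total rank at most $r+1$, and the last contributes at most $3$. Taking $\mb Y=\mb T_\theta(\mb X\mid\mb C)$ gives Eq.~\ref{eq:main}.
\end{proof}

Some hypothesis that distinguishes the tokens is unavoidable. With softmax attention, the input $\mb X=(\mb x,\mb x)$ has two equal output columns for every choice of weights, while a context can make them differ.

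\subsubsection{Extension to post-normalised MLPs}
\label{post-norm}

The Gemma-style blocks of \cite{goldwaser} are gated and add $\bgam''\odot\nu(\mb M(\cdot))$ to the residual stream in place of $\mb M(\cdot)$. Theorem \ref{thm1} still holds if, as in \cite{goldwaser}, the gain $\bgam''$ may also be updated. A normalisation after attention is simply part of $\mb A$, so only Lemmas \ref{lem:write}--\ref{lem:release} need checking.

For Lemma \ref{lem:write}, note that $\nu$ is a Lipschitz homeomorphism of $\R^d$ onto the open unit ball, with $\nu(\mb 0)=\mb 0$. Set $\bgam''=2B\mb 1$, and apply the original lemma to the bounded targets $\nu^{-1}(\mb e_i/(2B))$ with tolerance $\eta/(2B\operatorname{Lip}\nu)$.

For Lemmas \ref{lem:address} and \ref{lem:release}, keep the same updates and set $\bgam''=R\mb 1$. For fixed $\mb a\ne\mb 0$, we have $R\,\nu(R\mb a+\mb z)=R\mb a/\|\mb a\|+O(1)$, with a constant that depends only on $\mb a$, $\epsilon$ and a bound on $\|\mb z\|$. Both lemmas follow, with normalised addresses and new constants $B_1$ and $B_L$.

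\subsubsection{Extension to small updates of the first weight matrix}
\label{small}

Although our construction uses large weights, it implies that the same capacity is available near almost every model.

\begin{corollary}\label{cor:small}
Suppose that the contextual layers are jointly analytic in their inputs and parameters, as softmax attention is. Let $L\ge3$, let $K$ be as in Lemma \ref{lem:regular}, and let $r,s$ be as in Theorem \ref{thm1}. Fix $\mb X$ with $n\le(L-2)Ks$ columns, and suppose that the $\mb f_i$ are separated for at least one parameter value.

Then for almost every $\theta$ there are $c,\eta>0$ with the following property. Every $\mb Y$ with $\|\mb Y-\mb T_\theta(\mb X)\|\le\eta$ equals $\mb T_{\theta+\Delta}(\mb X)$ for a rank-$r$ update that changes only the matrices $\mb W$ and (if present) the biases $\mb b$, and that satisfies
\[
\|\Delta\|\le c\,\|\mb Y-\mb T_\theta(\mb X)\|.
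\]
\end{corollary}

\begin{proof}
Separation is an open condition and regularity holds almost everywhere, so both hold at some $\theta^*$. Carry out \S\ref{stack} at $\theta^*$ with $B_Y=1$. The updates of the first and last blocks do not depend on $\bXi$. By the last sentence of Lemma \ref{lem:write}, all the updates $\Delta(\bXi)$ therefore lie in one affine space $\Delta_0+E$. In the original coordinates, the linear space $E$ consists of changes $\Delta\mb W^\ell=\mb U^\ell\mb V_\ell^T$, with fixed $\mb V_\ell\in\R^{d\times r}$, together with changes of $\mb b^\ell$.

The image of $\theta^*+\Delta_0+E$ under $\theta\mapsto\mb T_\theta(\mb X)$ contains an open set. By Sard's theorem, the derivative of this map along $E$ is onto $\R^{d\times n}$ at some parameter value. Some $dn\times dn$ minor of that derivative is thus an analytic function of $\theta$ that is not identically zero. It is nonzero for almost every $\theta$. At such a $\theta$, the inverse function theorem gives a smooth, hence locally Lipschitz, right inverse of $E\ni\Delta\mapsto\mb T_{\theta+\Delta}(\mb X)$ that sends $\mb T_\theta(\mb X)$ to zero.
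\end{proof}

\subsubsection{Optimality of the rank (Theorem \ref{thm2})}
\label{lower}

Let $\bPi$ project each column onto $\mb 1^\perp$, and define
\[
\Psi_{\theta,\mb X}(\mb C)=\bPi\,\mb T_\theta(\mb X\mid\mb C)\in(\mb 1^\perp)^n\cong\R^{n(d-1)}.
\]
We show that contexts move this output in all $n(d-1)$ directions, while the permitted updates reach a set of smaller dimension.

\medskip\noindent\textit{Step 1: the derivative of $\Psi_{\theta,\mb X}$ at $\mb C$ is onto for almost every $(\theta,\mb C,\mb X)$.}
Its minors are analytic in $(\theta,\mb C,\mb X)$, so one example suffices. Set the outputs of all MLPs, and of all attention layers after the first, to zero. In the first block take $\LN=\nu$.

Choose two orthonormal vectors in $H$, and let $\pi:H\to\R^2$ give the coordinates along them. Give every head the query and key map $\sqrt\lambda\,\pi$, padded with zeros and absorbing any fixed scaling of the scores. With rotary embeddings, place these two coordinates in the same rotary plane in each head. Let the heads copy complementary sets of coordinates, so that their value and output maps add up to the identity. The output at a query is then $\mb x_i$ plus a softmax average of the normalised tokens visible to it.

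Put $\mb k_i=\frac14\big(\cos(2\pi i/n),\sin(2\pi i/n)\big)$. Since $\nu$ maps onto the open unit ball of $H$, we can choose the tokens so that $\pi\circ\nu$, followed by the positional rotation if there is one, takes the values
\[
\mb k_i\ \text{ at }\mb x_i,\qquad 2\mb k_i\ \text{ at the context token }\mb c_i\ (i\le n),\qquad\mb 0\ \text{ at all other context tokens.}
\]
Query $i$ then has score $\lambda/8$ with $\mb c_i$. Its score with every other token is smaller by at least $\lambda g$, for some $g>0$ that does not depend on $\lambda$.

As $\lambda\to\infty$, its attention weight on $\mb c_i$ tends to $1$ and all its other weights are $O(e^{-\lambda g})$. The derivatives of all its weights with respect to $\mb C$ are $O(\lambda e^{-\lambda g})$. Hence the derivative of $\Psi_{\theta,\mb X}$ at $\mb C$ tends to that of
\[
\mb C\mapsto\big(\bPi\mb x_i+\bPi\nu(\mb c_i)\big)_{i\le n}.
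\]
This limit is onto, because the derivative of $\nu$ has image $H\supseteq\mb 1^\perp$ at every point. Surjectivity is an open condition, so a large finite $\lambda$ gives the example.

\medskip\noindent\textit{Step 2: the reachable outputs have a null closure.}
Fix $(\theta,\mb X)$, and let $\mathcal R$ be the set of $\bPi\,\mb T_{\theta+\Delta}(\mb X)$ over the permitted $\Delta$. In case (a), there are finitely many ways to distribute the rank $\rho$ among the matrices. For each of them, writing the matrix updates as products of two factors parametrises $\Delta$ polynomially by at most $P=(\rho+L)(h+d)$ real numbers, biases included. In case (b), put $P=\dim\theta$. In both cases $P<n(d-1)$, and $\mathcal R$ is a finite union of images of $\R^P$ under maps composed of arithmetic operations, square roots, $\exp$ and $\Phi$.

These maps are smooth, so $\mathcal R$ is null. This is all that Step 3 needs in order to exclude exact equality. For the stronger Eq.~\ref{eq:floor}, we use two standard results. First, the real field expanded by the total Pfaffian functions, which include $\exp$ and $\Phi$, is o-minimal \cite{wilkie}. Second, in an o-minimal expansion of the real field, definable maps do not increase dimension, and a definable set has the same dimension as its closure \cite[Chapter 4]{vdd}. So $\overline{\mathcal R}$ is definable and has dimension at most $P<n(d-1)$. It is a finite union of non-open cells, and is therefore null.

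\medskip\noindent\textit{Step 3: conclusion.}
By Step 1 and Fubini's theorem, for almost every $(\theta,\mb X)$ the map $\Psi_{\theta,\mb X}$ is a submersion at almost every $\mb C$. A submersion is a coordinate projection in suitable local coordinates, so it pulls null sets back to null sets. Hence $\Psi_{\theta,\mb X}(\mb C)\notin\overline{\mathcal R}$ for almost every $\mb C$. Since $\bPi$ does not increase Euclidean distances, Eq.~\ref{eq:floor} holds for these $\mb C$.

The infimum in Eq.~\ref{eq:floor} is upper semicontinuous in $(\theta,\mb C,\mb X)$, so its zero set is Borel. A second use of Fubini's theorem shows that this set is null, which proves Theorem \ref{thm2}. \hfill$\square$

\medskip
To obtain Eq.~\ref{eq:sandwich}, it remains to note that the hypotheses of Theorem \ref{thm1}b hold for almost every $(\theta,\mb X)$. Regularity is Lemma \ref{lem:regular}. For separation, the functions $\|\mb f_i\|^2$ and $\|\mb f_i\pm\mb f_j\|^2$, $i\neq j$, are analytic in $(\theta,\mb X)$. None is identically zero, since $\mb f_i=\nu(\mb x_i)$ when the attention output vanishes.

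Finally, suppose that each input is a token embedding plus a learned position embedding, and that the query tokens keep their positions when the context is removed. For any fixed pair of token strings, $(\mb C,\mb X)$ is a surjective linear function of the embedding parameters. The exceptional set therefore pulls back to a null set of models. There are only countably many pairs of strings, so almost every such model satisfies Theorem \ref{thm2} and Eq.~\ref{eq:sandwich} for all strings of the stated lengths.

\end{document}
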